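# Sharp Additive Guarantees for the Greedy Stochastic Knapsack Policy via State-Dependent Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic knapsack problem, items with deterministic values and independent random sizes are inserted until the capacity overflows. Using information relaxation duality with a linear penalty, Balseiro and Brown bounded the loss of the greedy policy in terms of an expected maximum over all $n$ items, which can grow with $n$. We use a state-dependent penalty to obtain a guarantee that is never weaker and that stays bounded when items are replicated. For value-to-size ratios at most one, it equals the worst-case loss at every capacity and for every class of size distributions that is closed downward in the harmonic mean residual life order. For values at most one and squared coefficients of variation at most a fixed $\Delta>0$, the worst-case loss is $(\Delta/4+o(1))\ln n$, whereas the earlier bound is of order $\sqrt n$. In this setting the best nonadaptive policy has the same worst-case loss to leading order.

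Subject classifications: Dynamic programming, information relaxation duality, stochastic knapsack problems, adaptivity gaps.

## 1 Introduction

Many stochastic dynamic programs are too large to solve, so one uses a simple policy and asks how much it loses. Information relaxation duality (Brown, Smith and Sun, 2010) answers this question by comparing the policy with a clairvoyant who pays a penalty for using future information. Balseiro and Brown (2016) (BB hereafter) showed that this comparison can yield analytical guarantees.

We improve their guarantee for the stochastic knapsack problem. Let $V^*$ and $V^{\mathrm G}$ be the expected values of the optimal and greedy policies. Let $w_i$ be the effective value of item $i$, and let $Y_i$ be its truncated size, rescaled to have mean $w_i$; Section 3 gives the definitions. Proposition 3.2 of BB states that

$$V^*-V^{\mathrm G}\le \max_i w_i+\mathbb E\big[\max_i Y_i\big].\tag{1}$$

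The last term appears because the clairvoyant can save the largest item for the overflow. How much of this advantage is available to a policy that cannot see the future? We give three results.

(i) *A stronger guarantee.* On every instance,

$$V^*-V^{\mathrm G}\le \max_i w_i+\int_0^\infty\ln\max_i\frac{\mathbb E[Y_i]}{\mathbb E[Y_i\wedge x]}\,dx.\tag{2}$$

Replicating items does not change the right-hand side. Proposition 3.1 gives a one-parameter family of bounds with (2) at one end and (1) at the other.

(ii) *The exact worst case.* Suppose that value-to-size ratios are at most one and that sizes come from a class that is closed in the sense of Section 4.1. Then (2) gives the worst-case loss exactly, at every capacity $\kappa$. For the class $\mathbb E[s^p]\le\mathbb E[s]$, this loss is bounded if $p>2$, equals $\frac14\ln\kappa+O(1)$ if $p=2$, and is asymptotic to $\kappa^{2-p}/(2p(2-p))$ if $1<p<2$. On each of these classes the supremum of the bound (1) is at least $\kappa$.

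(iii) *The value of adaptivity.* Suppose that values are at most one and that squared coefficients of variation are at most a fixed $\Delta>0$. Then the worst-case loss on $n$ items is $(\Delta/4+o(1))\ln n$, both for the greedy policy and for the best fixed insertion order.

BB suggest in their conclusion that some problems may call for penalties that depend on the state. Our penalty depends on one number: the conditional expectation of a hindsight linear program, less the part of it already collected. This number reduces a problem with many different ratios to a one-dimensional first-passage problem.

Section 2 treats the one-dimensional problem. Section 3 develops the penalty and the guarantee, Section 4 gives the matching lower bounds, and Section 5 concludes. Appendix A recalls the duality facts we use, and Appendix B contains the proofs.

### 1.1 Literature review

The model, the effective values and the truncated sizes are due to Dean et al. (2008), who bound the multiplicative adaptivity gap by four. Derman et al. (1978) show that the greedy policy is optimal for exponential sizes. Bhalgat et al. (2011) and Ma (2018) improve the approximation ratios of adaptive policies. Barak and Talgam-Cohen (2026) study limited adaptivity and, as we do, build lower bounds recursively from items with simple size distributions. These approximation results are multiplicative.

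The closest work is BB. We take from them the rescaled sizes $Y_i$ and the comparison of the greedy policy with a hindsight linear program. Blado et al. (2016) introduce relaxations based on value function approximations, and Blado and Toriello (2019) show under regularity assumptions that one of them is asymptotically tight and that the greedy policy is asymptotically optimal. To our knowledge, neither the exact worst-case losses in (ii) nor the logarithmic law in (iii) was known. The idea of following a hindsight benchmark along the path of a policy also appears, for other problems, in Vera and Banerjee (2021).

Section 2 is related to the inequality of Lorden (1970): a sum of i.i.d. nonnegative variables $X$ overshoots any fixed level by at most $\mathbb E[X^2]/\mathbb E[X]$ in expectation. Chang (1994) gives refinements, and Spouge (2007) and Kalimulina and Zverkina (2025) treat non-identical summands. In the knapsack problem the level is itself a function of the summands, so inequalities for a fixed level do not suffice.

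## 2 Illustrative example: passing a fixed level

Suppose a decision maker adds nonnegative random variables, choosing the distribution of each after seeing the earlier ones, and must stop once the sum exceeds a level $c\ge0$. We construct a bound on the expected sum that will later generate our penalty.

The *profile* of a random variable $X\ge0$ with finite positive mean is

$$m_X(x)=\mathbb E[X\wedge x]/\mathbb E[X],\qquad x\ge0.$$

An *envelope* $m$ is the pointwise infimum of the profiles of a nonempty family of variables with a common upper bound $B$. It is continuous, concave and nondecreasing, with $m(0)=0$ and $m(B)=1$. Define

$$\Lambda(m)=\int_0^\infty\ln\frac1{m(x)}\,dx,\qquad q(t)=\max\{y\in[0,1]:m(ty)\ge y\},\qquad C(u)=\int_0^uq(t)\,dt.$$

Let $U(z)=\max\{u\ge0:C(u)\le z\}$ for $z\ge0$, and let $U(z)=0$ for $z<0$.

**Lemma 2.1.** *Every envelope $m$ has the following properties.*

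*(i) $\Lambda(m)=\int_0^\infty(1-q)\le B$, and $\int_0^\infty(1-m)\le\Lambda(m)\le2\int_0^\infty(1-m)$.*

*(ii) On $[0,\infty)$, $U$ is continuous and $C(U(z))=z$. The function $h(z)=U(z)-z$ is nondecreasing there, takes values in $[0,\Lambda(m)]$, and equals $\Lambda(m)$ for $z\ge B$.*

*(iii) Let $m_Y\ge m$, and let $f$ be nonincreasing and $1$-Lipschitz. If $z=\mathbb E[Y+f(Y)]\ge0$, then*

$$\mathbb E[Y]+\mathbb E[U(f(Y))]\le U(z).$$

Suppose every available profile is at least $m$. Part (iii) with $f(y)=c-y$ is a Bellman inequality for the problem above, so the expected sum is at most $U(c)\le c+\Lambda(m)$. For a single bounded distribution we have $2\int(1-m_X)=\mathbb E[X^2]/\mathbb E[X]$, and Lorden's inequality follows. The freedom to choose other functions $f$ is what will allow a random level.

## 3 Stochastic knapsack problem

There are $n$ items and a knapsack of capacity $\kappa>0$. Item $i$ has a deterministic value $v_i\ge0$ and a random size $s_i\ge0$. The sizes are independent and their distributions are known. A policy tries one item at a time, learns its size, and earns its value if the total size so far is at most $\kappa$. The first overflow earns nothing and ends the process. We write $V^*$ for the optimal expected value over non-anticipative policies.

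### 3.1 The greedy policy

Define

$$\tilde s_i=s_i\wedge\kappa,\quad \mu_i=\mathbb E[\tilde s_i],\quad w_i=v_i\,\mathbb P\{s_i\le\kappa\},\quad r_i=w_i/\mu_i,\quad Y_i=r_i\tilde s_i.$$

We call $w_i$ the *effective value* and $r_i$ the *ratio* of item $i$, and we set $\bar w=\max_iw_i$. The $Y_i$ are independent and bounded, and $\mathbb E[Y_i]=w_i$. The greedy policy tries the items in nonincreasing order of ratio, with ties broken arbitrarily.

We assume that $w_i>0$ and $\mu_i>0$. This loses nothing: an item with $w_i=0$ can be discarded, and an item with $\mu_i=0$ is inserted first and adds the same amount to $V^*$ and $V^{\mathrm G}$.

### 3.2 The linear penalty

The penalty of BB changes the reward for trying item $i$ from $w_i$ to $Y_i$. The clairvoyant then gains nothing from filling the knapsack with items that turn out to be small. She can still overflow it with the item whose $Y_i$ is largest, and this gives (1).

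The resulting bound can be loose even when all items are identical, in which case the greedy policy is optimal. Take unit values, $\kappa=n/2$ and $n$ large. If the sizes are standard exponential, (1) is asymptotic to $\ln n$. If they equal $1+\sqrt n$ with probability $1/n$ and $1$ otherwise, their variance is at most one and (1) is of order $\sqrt n$.

### 3.3 A state-dependent penalty

Consider the linear program

$$L(\mathbf y)=\max\Big\{\sum_i x_i:\ \sum_i x_i/r_i\le\kappa,\ \ 0\le x_i\le y_i\Big\},$$

and let $V^{\mathrm{LP}}=\mathbb E[L(\mathbf Y)]$. For a set $A$ of items, put

$$Z(A)=\mathbb E[L(\mathbf Y)\mid Y_j,\ j\in A]-\sum_{j\in A}Y_j,$$

where the conditional expectation integrates out the coordinates outside $A$. Thus $Z(\emptyset)=V^{\mathrm{LP}}$. For $i\notin A$, let $f_{A,i}(y)$ be the value of $Z(A\cup\{i\})$ when $Y_i$ is replaced by $y\ge0$. Write $\mathbb E_i$ for integration over $Y_i$ alone.

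Fix a truncation level $b\in(0,\infty]$. Let $U$ be the function of Section 2 for the envelope $m=\min_i m_{Y_i\wedge b}$, and put

$$\Lambda_b=\Lambda(m)=\int_0^b\ln\max_i\frac{\mathbb E[Y_i\wedge b]}{\mathbb E[Y_i\wedge x]}\,dx.$$

When item $i$ is tried after the set $A$, we charge the penalty $g_{A,i}(Y_i)-\mathbb E_i[g_{A,i}(Y_i)]$, where

$$g_{A,i}(y)=U\big(f_{A,i}(y\wedge b)\big)+f_{A,i}(y)-f_{A,i}(y\wedge b).\tag{3}$$

For $b=\infty$, this is simply $g_{A,i}(Y_i)=U(Z(A\cup\{i\}))$.

Let $W_b^{\mathrm P}$ be the expected optimal reward of a clairvoyant who receives $w_i$, less this penalty, for every item she tries, including the one that overflows.

### 3.4 Performance analysis

**Proposition 3.1.** *The following hold on every instance.*

*(i) **Performance guarantee.** For every $b\in(0,\infty]$,*

$$V^{\mathrm G}\le V^*\le W_b^{\mathrm P}\le V^{\mathrm G}+\bar w+\Lambda_b+\mathbb E\big[(\max_iY_i-b)^+\big].\tag{4}$$

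*(ii) **Dependence on the optimal value.** With $q$ defined from the envelope $\min_i m_{Y_i}$,*

$$V^*-V^{\mathrm G}\le\bar w+\int_0^{V^*}(1-q(t))\,dt.\tag{5}$$

Taking $b=\infty$ in (4) gives (2). Since $\Lambda_b\le b$, letting $b\downarrow0$ gives (1). The infimum over $b$ is therefore never weaker than the bound of BB.

The proof rests on one observation. When an item turns out to be large, the amount collected rises, and the forecast of $L$ also rises but by no more. The decrease in $Z$ thus has the same mean as $Y_i$ and is less variable, so Lemma 2.1(iii) applies whatever the ratios are.

The next result makes no assumption on the ratios or on how capacity scales with $n$.

**Corollary 3.2.** *Suppose the sizes have finite means.*

*(a) If $\mathbb E[(s_i-x)^+]\le\mathbb E[s_i]\,\mathbb P\{s_i>x\}$ for all $i$ and $x\ge0$, as holds for exponential and uniform sizes, then $V^*-V^{\mathrm G}\le(1+\pi^2/6)\,\bar w$.*

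*(b) If $\mathrm{Var}(s_i)\le\Delta\,\mathbb E[s_i]^2$ for all $i$, where $\Delta>0$, then*

$$V^*-V^{\mathrm G}\le\bar w\Big(2+\frac{5\Delta}4+\frac\Delta4\ln^+\frac{V^*}{\Delta\bar w}\Big),\qquad\text{where } V^*/\bar w\le n.$$

*(c) Along any sequence of instances in which the variables $s_i/\mathbb E[s_i]$ are uniformly integrable and $V^*/\bar w\to\infty$, we have $V^{\mathrm G}/V^*\to1$.*

These conditions are relative to each item's mean. A uniform bound on variances, as in Corollary 3.3(b) of BB, implies the hypothesis of (b) when the means are bounded away from zero, but not in general.

## 4 Matching lower bounds

### 4.1 The greedy policy

Let $\mathcal F$ be a nonempty class of size distributions with finite positive means. We call $\mathcal F$ *closed* if $s\in\mathcal F$ and $m_{s'}\ge m_s$ imply $s'\in\mathcal F$. This is downward closure in the harmonic mean residual life order (Shaked and Shanthikumar, 2007). A closed class contains the truncations of its members.

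The sizes bounded by a given constant form a closed class. So does $\mathcal F_p=\{s:\mathbb E[s^p]\le\mathbb E[s]\}$ for $p>1$, because

$$\mathbb E[s^p]/\mathbb E[s]=p(p-1)\int_0^\infty x^{p-2}(1-m_s(x))\,dx.$$

Let $\Gamma(\mathcal F,\kappa)$ be the supremum of $V^*-V^{\mathrm G}$ over all instances with capacity $\kappa$, sizes in $\mathcal F$, ratios at most one, and any number of items. Define

$$\bar\mu_\kappa=\sup_{s\in\mathcal F}\mathbb E[s\wedge\kappa],\qquad H_\kappa=\int_0^\kappa\ln\sup_{s\in\mathcal F}\frac{\mathbb E[s\wedge\kappa]}{\mathbb E[s\wedge x]}\,dx.$$

The quantity $H_\kappa$ is nondecreasing in $\kappa$. We denote its limit, which may be infinite, by $H_\infty$.

**Proposition 4.1.** *For every closed class $\mathcal F$ and every $\kappa>0$,*

$$\Gamma(\mathcal F,\kappa)=\bar\mu_\kappa+H_\kappa.$$

*This is bounded in $\kappa$ if and only if $\int_0^\infty\sup_{s\in\mathcal F}(1-m_s(x))\,dx<\infty$.*

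**Corollary 4.2.** *For $p>1$ and $\kappa\ge1$,*

$$\Gamma(\mathcal F_p,\kappa)=1+\int_0^1\frac{\max_{1\le\ell\le\kappa}(\ell-y\ell^p)}{1-y}\,dy.$$

*In particular:*

*(a) If $p>2$, then $\Gamma(\mathcal F_p,\kappa)$ is bounded in $\kappa$.*

*(b) If $p=2$, then $\frac{15}8\le\Gamma(\mathcal F_2,\kappa)-\frac14\ln(2\kappa-1)\le2$.*

*(c) If $1<p<2$, then $\Gamma(\mathcal F_p,\kappa)\sim\kappa^{2-p}/(2p(2-p))$ as $\kappa\to\infty$.*

### 4.2 Nonadaptive policies

In the instances that prove Proposition 4.1, another fixed order outperforms the greedy one. One might therefore hope to avoid the loss by sorting differently. The next result rules this out in two regimes. Let $V^{\mathrm N}\ge V^{\mathrm G}$ be the expected value of the best fixed insertion order.

**Proposition 4.3.**

*(i) **Small values.** Let $\mathcal F$ be closed and let $\varepsilon>0$. Over all instances with sizes in $\mathcal F$, ratios at most one, values at most $\varepsilon$ and arbitrary capacity,*

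$$H_\infty\le\sup\,(V^*-V^{\mathrm N})\le\sup\,(V^*-V^{\mathrm G})\le H_\infty+\varepsilon.$$

*(ii) **Bounded variability.** Fix $\Delta>0$. Over all instances with at most $n$ items, values at most one and $\mathrm{Var}(s_i)\le\Delta\,\mathbb E[s_i]^2<\infty$, as $n\to\infty$,*

$$\frac\Delta4\ln n-\Delta\ln\ln n-O(1)\le\sup\,(V^*-V^{\mathrm N})\le\sup\,(V^*-V^{\mathrm G})\le\frac\Delta4\ln n+O(1).$$

*The constants in $O(1)$ depend only on $\Delta$.*

Both constructions use items that are especially profitable at a particular remaining capacity. An adaptive policy can wait for that capacity, whereas a fixed order cannot predict when it will be reached.

## 5 Conclusion

A penalty that depends on a single state variable removes the growth in $n$ that replication causes in (1). For closed classes with bounded ratios, the resulting bound is the exact worst-case loss of the greedy policy. Our sharpness results concern worst cases over classes, and on a particular instance the loss may be much smaller than the bound. We have not determined the exact additive adaptivity gap of a closed class when values are not small. The penalty used only monotonicity, a Lipschitz property and feasibility in the hindsight program, so it may be useful in other selection problems.

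## A Review of information relaxation duality

Under a non-anticipative policy, the event that item $i$ is tried is independent of $s_i$. Hence, for bounded functions $\phi_i$,

$$\mathbb E\sum_{i\text{ tried}}\phi_i(s_i)=\mathbb E\sum_{i\text{ tried}}\mathbb E[\phi_i(s_i)].\tag{6}$$

Taking $\phi_i(s)=v_i\mathbf 1\{s\le\kappa\}$ shows that the policy earns at most $\mathbb E\sum_{i\text{ tried}}w_i$. This is Proposition 3.1 of BB.

Given the history before a step, the set $A$ of items already tried and the next item $i$ are determined, and $Y_i$ has its original distribution. Each penalty term of Section 3.3 is bounded and has conditional mean zero, so the total penalty has mean zero. Since the clairvoyant can imitate any policy, $V^*\le W_b^{\mathrm P}$. This is the weak duality argument of Brown, Smith and Sun (2010), with (3) as the generating function.

## B Proofs

### B.1 Proof of Lemma 2.1

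**Part (i).** Because $m$ is nondecreasing, so is $q$, and $q(t)=1$ for $t\ge B$. By concavity, $\{y\in[0,1]:m(ty)\ge y\}=[0,q(t)]$. For $y\in(0,1]$, let $\varphi(y)$ be the length of

$$\{t:q(t)<y\}=\{t:m(ty)<y\}.$$

Then $\varphi$ is nondecreasing, and $\{x:m(x)<y\}$ has length $y\varphi(y)$. By Fubini's theorem,

$$\Lambda(m)=\int_0^\infty\!\!\int_0^1\mathbf 1\{m(x)<y\}\frac{dy}y\,dx=\int_0^1\varphi(y)\,dy=\int_0^\infty(1-q(t))\,dt.$$

Similarly, $\int_0^\infty(1-m)=\int_0^1y\varphi(y)\,dy$. This lies between $\frac12\int_0^1\varphi$ and $\int_0^1\varphi$, because $\varphi$ is nondecreasing. Finally, $m(x)\ge x/B$ on $[0,B]$, which gives $\Lambda(m)\le B$.

**Part (ii).** The function $C$ is continuous and convex. It vanishes on an interval $[0,u_0]$ and is strictly increasing and unbounded on $[u_0,\infty)$. On $[0,\infty)$, $U$ is the inverse of the latter restriction. Therefore $h(z)=\int_0^{U(z)}(1-q)$. The claims follow from part (i), since $U(z)\ge z$ and $q=1$ on $[B,\infty)$.

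**Part (iii).** Put $X=z-f(Y)$. For every $x\ge0$,

$$Y\wedge x\le X\wedge x+\mathbf 1\{X\le x\}\,(Y-X).$$

The indicator is a nonincreasing function of $Y$, while $Y-X$ is a nondecreasing function of $Y$ with mean zero. By Chebyshev's association inequality their product has nonpositive mean. Hence

$$\mathbb E[X\wedge x]\ge\mathbb E[Y\wedge x]\ge m(x)\,\mathbb E[Y].\tag{7}$$

Suppose $z>0$. Let $u=U(z)$ and $y=q(u)$, so that $y>0$ and $y$ is a subgradient of $C$ at $u$. For $z'\ge0$ we have $z'=C(U(z'))\ge z+y(U(z')-u)$. Thus

$$U(z')\le\big(u+(z'-z)/y\big)^+,$$

and this also holds for $z'<0$. Setting $z'=f(Y)$ gives $U(f(Y))\le u-(X\wedge uy)/y$. By (7) and $m(uy)\ge y$, we obtain $\mathbb E[U(f(Y))]\le u-\mathbb E[Y]$.

If $z=0$, apply this to $f+\epsilon$. Since $U$ is nondecreasing on $\mathbb R$, we get $\mathbb E[Y]+\mathbb E[U(f(Y))]\le U(\epsilon)$. Now let $\epsilon\downarrow0$. □

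### B.2 Proof of Proposition 3.1

The first inequality in (4) is immediate, and Appendix A gives the second. We prove the third in four steps.

**Step 1: properties of the state.** The function $L$ is nondecreasing in each coordinate. It is also $1$-Lipschitz in each: if $y_i$ falls by $\epsilon$, lowering $x_i$ by at most $\epsilon$ restores feasibility. Therefore $f_{A,i}$ is nonincreasing and $1$-Lipschitz. By independence,

$$\mathbb E_i[Y_i+f_{A,i}(Y_i)]=Z(A).\tag{8}$$

Say that $A$ *fits* if $\sum_{j\in A}s_j\le\kappa$. In that case the vector equal to $\mathbf Y$ on $A$ and zero elsewhere is feasible for the linear program, whatever the other coordinates of $\mathbf Y$ are. Hence $Z(A)\ge0$ and $f_{A,i}(0)\ge0$.

**Step 2: a one-step inequality.** Suppose $A$ fits and $i\notin A$. Write $f=f_{A,i}$, $Y'=Y_i\wedge b$ and $z'=\mathbb E_i[Y'+f(Y')]$. Since $y+f(y)$ is nondecreasing, $0\le f(0)\le z'\le Z(A)$. By (3), (8) and Lemma 2.1,

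$$\begin{aligned}w_i+\mathbb E_i[g_{A,i}(Y_i)]&=Z(A)-z'+\mathbb E[Y']+\mathbb E_i[U(f(Y'))]\\&\le Z(A)+h(z')\le U(Z(A)).\end{aligned}\tag{9}$$

**Step 3: the clairvoyant.** Fix the sizes and any sequence $i_1,\dots,i_T$ that the clairvoyant can try. Put $A_t=\{i_1,\dots,i_t\}$, so that $A_t$ fits for $t<T$. Write $f_t=f_{A_{t-1},i_t}$ and $g_t=g_{A_{t-1},i_t}(Y_{i_t})$.

For $t<T$ we have $f_t(Y_{i_t}\wedge b)\ge f_t(Y_{i_t})=Z(A_t)\ge0$, so

$$g_t=Z(A_t)+h\big(f_t(Y_{i_t}\wedge b)\big)\ge U(Z(A_t)).$$

For $t=T$, the Lipschitz property and $U\ge0$ give $g_T\ge-(Y_{i_T}-b)^+$. By (9), her penalized reward is at most

$$\sum_{t=1}^T\big(U(Z(A_{t-1}))-g_t\big)\le U(V^{\mathrm{LP}})+(\max_iY_i-b)^+.$$

Consequently

$$W_b^{\mathrm P}\le U(V^{\mathrm{LP}})+\mathbb E\big[(\max_iY_i-b)^+\big].\tag{10}$$

**Step 4: the greedy policy.** This step is due to BB. The linear program is solved by filling the capacity in greedy order. The greedy policy either tries every item or tries items whose truncated sizes total at least $\kappa$. In both cases $L(\mathbf Y)$ is at most the sum of $Y_i$ over the items it tries. At most one of these items is not collected, so (6) and $w_i\le v_i$ give

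$$V^{\mathrm{LP}}\le V^{\mathrm G}+\bar w.$$

Together with (10) and $U(z)\le z+\Lambda_b$, this proves (i).

For (ii), take $b=\infty$. Then $V^*\le U(V^{\mathrm{LP}})$, so $C(V^*)\le V^{\mathrm{LP}}\le V^{\mathrm G}+\bar w$, which is (5). □

### B.3 Proof of Corollary 3.2

Scale the values so that $\bar w=1$, and put $\xi_i=s_i/\mathbb E[s_i]$. If $x\ge r_i\kappa$, then $m_{Y_i}(x)=1$. Otherwise $m_{Y_i}(x)=\mathbb E[(s_i/\mu_i)\wedge(x/w_i)]$. Since $\mu_i\le\mathbb E[s_i]$ and $w_i\le1$, in both cases

$$1-m_{Y_i}(x)\le\mathbb E[(\xi_i-x)^+].\tag{11}$$

**Case (a).** The function $\psi(x)=\mathbb E[(\xi_i-x)^+]$ satisfies $\psi(0)=1$ and $\psi'\le-\psi$ almost everywhere. Hence $\psi(x)\le e^{-x}$, and $\Lambda_\infty\le-\int_0^\infty\ln(1-e^{-x})\,dx=\pi^2/6$.

**Case (b).** We use a form of the mean-variance bound of Scarf (1958). For $t>1+\Delta$, put $a=\Delta/(t-1)$, let $\theta\in(0,\frac12)$ solve $4\theta(1-\theta)=a$, and put $y=1-\theta$. Let $P=\mathbb P\{\xi_i>ty\}$. The Cauchy–Schwarz and AM–GM inequalities give

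$$\begin{aligned}\mathbb E[(\xi_i-ty)^+]&\le\sqrt{\Delta P(1-P)}-(ty-1)P\\&\le\theta(1-P)+y(t-1)P-(ty-1)P=\theta.\end{aligned}$$

By (11), $q(t)\ge y$. Since $\theta\le a/2$,

$$1-q(t)\le\theta=\frac a4+\theta^2\le\frac{\Delta}{4(t-1)}+\frac{\Delta^2}{4(t-1)^2}.$$

Substitute this in (5), using $1-q\le1$ on $[0,1+\Delta]$. Finally, $V^*\le\sum_iw_i\le n$ by Appendix A.

**Case (c).** Fix $y\in(0,1)$. By uniform integrability there is an $x$ with $\mathbb E[(\xi_i-x)^+]\le1-y$ for all items of all instances. Then $q(t)\ge y$ for $t\ge x/y$, and (5) gives $V^*-V^{\mathrm G}\le1+x/y+(1-y)V^*$. Divide by $V^*$, pass to the limit, and let $y\uparrow1$. □

### B.4 Proof of Proposition 4.1

Let $m=\inf_{s\in\mathcal F}m_{s\wedge\kappa}$. This is an envelope with $B=\kappa$, and $\Lambda(m)=H_\kappa$.

**Upper bound.** Ratios are at most one, so $w_i\le\bar\mu_\kappa$ and $m_{Y_i}(x)=m_{\tilde s_i}(x/r_i)\ge m(x)$. Now apply (2).

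**Lower bound.** Take $s\in\mathcal F$, put $a=\mathbb E[s\wedge\kappa]$, and let $0<\eta<\min\{a,\frac12\}$. Since $m_{s\wedge\kappa}(x)\le(x/a)\wedge1$, every deterministic size in $(0,a]$ belongs to $\mathcal F$. Fix $0<u<\kappa+H_\kappa$, and form an instance from:

- deterministic items of ratio $1$, each of size at most $a$, with total size $\kappa-a+\eta$;
- one deterministic item of size $a$ and ratio $1-\eta$;
- the list of Lemma B.1 below, with its values multiplied by $1-2\eta$.

The greedy policy collects the first group and then overflows, so $V^{\mathrm G}=\kappa-a+\eta$. The list alone earns at least $(1-2\eta)u$. Let $\eta\downarrow0$ and $u\uparrow\kappa+H_\kappa$, and take the supremum over $s$.

**Boundedness.** Since $m(x)\le x/\bar\mu_\kappa$, we have $\bar\mu_\kappa\le H_\kappa$. By Lemma 2.1(i), $\Gamma(\mathcal F,\kappa)$ therefore lies between $\int(1-m)$ and $4\int(1-m)$. As $\kappa\uparrow\infty$, the function $1-m$ increases to $\sup_{s\in\mathcal F}(1-m_s)$. Monotone convergence completes the proof. □

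### B.5 Proof of Corollary 4.2

Jensen's inequality and the size $s\equiv1$ show that $\bar\mu_\kappa=1$. Let $m$ be as in B.4, and put $Q(y)=\max_{1\le\ell\le\kappa}(\ell-y\ell^p)$. We claim that, for $0<y<1$,

$$1-m(x)>y\iff x<Q(y).$$

The formula then follows from $\ln(1/m(x))=\int_0^1\mathbf 1\{1-m(x)>y\}\,\frac{dy}{1-y}$.

Suppose $x\ge Q(y)$. Let $s\in\mathcal F_p$ be bounded by $\kappa$, with $P=\mathbb P\{s>x\}>0$, and put $\ell=\mathbb E[s\mid s>x]$. Then $\mathbb E[(s-x)^+]=P(\ell-x)$.

- If $\ell\ge1$, this is at most $yP\ell^p\le y\,\mathbb E[s^p]\le y\,\mathbb E[s]$.
- If $\ell<1$, then $x\ge1-y\ge(1-y)\ell$, so it is at most $yP\ell\le y\,\mathbb E[s]$.

Hence $1-m(x)\le y$.

Conversely, suppose $x<\ell-y\ell^p$ for some $\ell\in[1,\kappa]$. If $\ell=1$, take $s\equiv1$. Otherwise let $s$ equal $\ell$ with probability $P$ and $\delta\in(0,1)$ with probability $1-P$, where $P(\ell^p-\ell)=(1-P)(\delta-\delta^p)$. Then $s\in\mathcal F_p$, and $P/\mathbb E[s]\to\ell^{-p}$ as $\delta\downarrow0$. In both cases $1-m(x)\ge\ell^{-p}(\ell-x)>y$. This proves the claim.

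With $y_0=\kappa^{1-p}/p$, we have

$$Q(y)=\begin{cases}\kappa-y\kappa^p,&y\le y_0,\\ (1-1/p)(py)^{-1/(p-1)},&y_0\le y\le1/p,\\ 1-y,&y\ge1/p.\end{cases}$$

**Case (a).** The middle expression bounds $Q$ on $(0,1/p]$, and it is integrable there when $p>2$.

**Case (b).** The first range contributes between $\frac38$ and $\frac12$ to the integral. The second contributes $\frac14\ln(2\kappa-1)$, and the third contributes $\frac12$.

**Case (c).** Direct integration gives $\int_0^1Q=\kappa^{2-p}/(2p(2-p))+O(1)$. For each fixed $y_1>0$, the range $y\ge y_1$ contributes $O(1)$ with or without the factor $1/(1-y)$. That factor therefore does not change the leading term. □

### B.6 Proof of Proposition 4.3

The upper bounds follow from the upper-bound argument in B.4, with $\bar w\le\varepsilon$, and from Corollary 3.2(b). For the lower bounds, let $R$ denote the amount by which the total size of the tried items exceeds $\kappa$, with $R=0$ if there is no overflow.

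**Part (i).** Fix $\kappa_0>0$ and $0<u<\kappa_0+H_{\kappa_0}$. Take a list from Lemma B.1 for capacity $\kappa_0$, with $\delta\le\varepsilon$. Let $d\in(0,\varepsilon]$ be at most the mean of some member of $\mathcal F$. For large $N$, put $\eta=4\kappa_0/(Nd)$ and $\kappa=Nd+\kappa_0$. The instance consists of:

- $N$ *coin* items, each of size $0$ or $d$ with equal probability and of value $d/2$;
- $N$ deterministic items of size $d$ and value $(1-\eta)d$;
- the list, with its values multiplied by $1-\eta$.

The first two kinds have profile $(x/d)\wedge1$, so all sizes belong to $\mathcal F$. Put $V_0=(1-\eta)\kappa+\eta Nd/2$.

An adaptive policy can insert all the coins, add deterministic items until exactly $\kappa_0$ remains, and then run the list. Hence $V^*\ge V_0+(1-\eta)(u-\kappa_0)$.

Now fix an order, and let $K$ be the number of coins it leaves untried. By (6), its value is at most $V_0+\mathbb E[R-\eta dK/2]$. We distinguish three cases.

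- If no list item overflows, then $R\le d$.
- If the overflowing item is a list item preceded by fewer than $N/2$ coins, then $R\le\kappa_0\le\eta dK/2$.
- A list item preceded by at least $N/2$ coins overflows only if the total size of its predecessors lies in $(\kappa-\kappa_0,\kappa]$. Given the other sizes, this confines a symmetric binomial variable with at least $N/2$ trials to at most $\kappa_0/d+1$ values. The probability is therefore $O(N^{-1/2})$, and $R\le\kappa_0$.

The list does not depend on $N$, so $V^{\mathrm N}\le V_0+d+O(N^{-1/2})$. Let $N\to\infty$, then $d\downarrow0$ and $u\uparrow\kappa_0+H_{\kappa_0}$, and finally $\kappa_0\to\infty$.

**Part (ii).** Throughout, $n$ is large and implied constants depend only on $\Delta$.

**Step 1: the instance.** Put

$$\kappa=\lfloor n/2\rfloor,\qquad\eta=1/\ln\kappa,\qquad a=\lceil\eta^{-2}\rceil,\qquad k=\lfloor\eta^2\kappa\rfloor.$$

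We use three kinds of items:

- $\kappa$ *bulk* items of ratio $1-\eta$ and size $1+\zeta$, where $\mathbb P\{\zeta=x\}=\eta\Delta/x^3$ for integers $a<x\le4k$, and $\zeta=0$ otherwise;
- $5k$ *unit* items of ratio $1-\eta$ and size $1$;
- for each integer $a<j\le k$, a *tuned* item of ratio $1$, whose size is $1+2j$ with probability $p_j=\Delta/(4j^2)$ and $1$ otherwise.

There are at most $n$ items. All sizes are integers in $[1,\kappa]$, with variances at most $\Delta$ and means in $[1,1+O(\eta^2)]$. Tuned item $j$ has value $\mu_j=1+\Delta/(2j)$. Put $V_0=(1-\eta)\kappa+\eta(k-a)$.

**Step 2: an adaptive policy.** Insert bulk items while more than $5k$ capacity remains. This leaves between $k$ and $5k$. Then insert unit items until exactly $k$ remains. No overflow can occur so far, and by (6) the expected value collected is $(1-\eta)(\kappa-k)$.

Next try the tuned items $k,k-1,\dots,a+1$, followed by $a$ unit items. Tuned item $j$ is collected with probability at least $1-\sum_{i\ge j}p_i\ge1-\Delta/(4(j-1))$. The final unit items are all collected with probability at least $1-\Delta/(4a)$. Summing these contributions gives

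$$V^*\ge V_0+\frac\Delta4\ln\frac ka-O(1).\tag{12}$$

**Step 3: a fixed order.** Fix an order. Let $c_j$ be $\kappa$ minus the total size of all items that precede tuned item $j$, so that $j$ is tried exactly when $c_j\ge0$. We have $\mu_j\ge1$ and $\eta\sum_j\mu_j=\eta(k-a)+O(1)$. By (6), the value of the order is at most

$$(1-\eta)\kappa+\mathbb E[R]+\eta\sum_j\mu_j\,\mathbb P\{c_j\ge0\}\le V_0+\mathbb E[R]-\eta\sum_j\mathbb P\{c_j<0\}+O(1).$$

We split $\mathbb E[R]$ according to the overflowing item.

- Items of realized size $1$ contribute at most $1$.
- Each integer remaining capacity occurs at most once, so bulk items contribute at most $\sum_{c\ge0}\mathbb E[(1+\zeta-c)^+]\le\mathbb E[(1+\zeta)^2]=O(1)$.
- Tuned item $j$, when large, contributes at most $p_j(2j+1)\mathbb P(E_j)\le(\Delta/j)\mathbb P(E_j)$, where $E_j=\{0\le c_j\le2j\}$.

It follows that $V^{\mathrm N}\le V_0+O(1)$, provided that, uniformly in $j$ and in the order,

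$$\frac\Delta j\,\mathbb P(E_j)\le\eta\,\mathbb P\{c_j<0\}+O(1/k).\tag{13}$$

**Step 4: proof of (13).** Let $M$ be the number of bulk items that precede $j$. If $M<\kappa/2$, the total size of the predecessors has mean at most $(\frac12+o(1))\kappa$ and variance $O(\kappa)$. On $E_j$ this total is at least $\kappa-2k$, so Chebyshev's inequality gives $\mathbb P(E_j)=O(1/\kappa)$.

Suppose $M\ge\kappa/2$, and write the sizes of these bulk items as $1+\zeta_1,\dots,1+\zeta_M$. On $E_j$, at most $\kappa/a\le M/2$ of the $\zeta$'s are nonzero. By symmetry,

$$\mathbb P\{c_j+\zeta_1\le2j\}\ge\mathbb P(E_j\cap\{\zeta_1=0\})\ge\tfrac12\mathbb P(E_j).$$

Let $J$ count the $\zeta$'s that lie in $(2j,4j]$. This variable is binomial with mean $\lambda\ge\eta\Delta\kappa/(64j^2)$. Since $c_j+\zeta_1$ is independent of $\zeta_1$, symmetry also gives

$$\begin{aligned}\mathbb E[J\,\mathbf 1\{c_j<0\}]&=M\,\mathbb P\{\zeta_1\in(2j,4j],\ c_j<0\}\\&\ge\lambda\,\mathbb P\{c_j+\zeta_1\le2j\}\ge\tfrac\lambda2\mathbb P(E_j).\end{aligned}$$

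Put $X=2\Delta J/(j\lambda)$. Then

$$\frac\Delta j\,\mathbb P(E_j)\le\mathbb E[X\mathbf 1\{c_j<0\}]\le\eta\,\mathbb P\{c_j<0\}+\mathbb E[(X-\eta)^+].$$

Here $\mathbb E[X]=2\Delta/j\le\eta/2$ and $\mathrm{Var}(X)\le4\Delta^2/(j^2\lambda)\le256\Delta/(\eta\kappa)$. The inequality $(x-\eta/2)^+\le x^2/(2\eta)$, applied to $x=X-\mathbb E[X]$, gives

$$\mathbb E[(X-\eta)^+]\le\frac{128\Delta}{\eta^2\kappa}\le\frac{128\Delta}k.$$

This proves (13).

Combining (12) with Step 3 yields $V^*-V^{\mathrm N}\ge\frac\Delta4\ln n-\Delta\ln\ln n-O(1)$. Finally, divide all values by their maximum, which is $1+O(\eta^2)$. This changes the lower bound by $o(1)$. □

### B.7 Auxiliary result

**Lemma B.1.** *Let $\mathcal F$ be closed, $\kappa>0$ and $0<u<\kappa+H_\kappa$. For every sufficiently small $\delta>0$ there is a finite list of items that, tried in order with capacity $\kappa$, earns at least $u$ in expectation. Each item has value $\delta$, and its size belongs to $\mathcal F$, has mean $\delta$ and is at most $\kappa$.*

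*Proof.* Define $q$ and $C$ from the envelope $m=\inf_{s\in\mathcal F}m_{s\wedge\kappa}$. Lemma 2.1(ii) gives $C(\kappa+H_\kappa)=\kappa$, so $C(u)<\kappa$ by convexity. Choose an integer $k$ and $\eta>0$ with $C(u)+u/k+\eta u<\kappa$. Put $t_j=ju/k$ and $y_j=q(t_j)+\eta$.

*Item types.* We define one type for each $j=1,\dots,k$. If $y_j>1$, put $\alpha_j=1$ and $\beta_j=0$, and let type $j$ have deterministic size $d_j=\delta$. This size belongs to $\mathcal F$ when $\delta$ is small.

If $y_j\le1$, put $x=t_jy_j$. Then $m(x)<y_j$, so some $s\in\mathcal F$ bounded by $\kappa$ has $m_s(x)<y_j$. Put

$$\alpha_j=\frac{\mathbb E[s\,\mathbf 1\{s\le x\}]}{\mathbb E[s]},\qquad\beta_j=\frac{\mathbb P\{s>x\}}{\mathbb E[s]}.$$

Then $\alpha_j+\beta_jx=m_s(x)<y_j\le1$, which forces $\beta_j>0$. Let type $j$ have the *large* size $\mathbb E[s\mid s>x]=(1-\alpha_j)/\beta_j$ with probability $\beta_j\delta$, and the *small* size $d_j=\alpha_j\delta/(1-\beta_j\delta)$ otherwise. Its mean is $\delta$. For small $\delta$, its profile at $x'$ is

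$$\min\{x'/\delta,\ \alpha_j+\beta_jx',\ 1\}.$$

Each of the three terms is at least $m_s(x')$ once $\delta\le\mathbb E[s]$, so this size belongs to $\mathcal F$.

In both cases $0\le\alpha_j<y_j(1-\beta_jt_j)$. Hence, for small $\delta$,

$$\gamma_j:=\delta(1-\beta_j\delta-\beta_jt_j)>0\qquad\text{and}\qquad d_j\le y_j\gamma_j.$$

*The list.* The *load* of a list is the sum of the $d_j$ over its items. Let $\Phi$ be $\delta$ times the expected number of items before the first one that takes a large size, counting all items if none does. A list with load at most $\kappa$ earns at least $\Phi$.

Placing a type-$j$ item at the front changes $\Phi$ to $(1-\beta_j\delta)(\delta+\Phi)$. When $\Phi<t_j$, the increase in $\Phi$ lies in $[\gamma_j,\delta]$, and the load grows by at most $y_j$ times that increase.

Start from the empty list. For $j=1,\dots,k$ in turn, place type-$j$ items at the front as long as $\Phi<t_j$. Each stage is finite and raises $\Phi$ by at most $u/k+\delta$. At the end $\Phi\ge u$. Because $q$ is nondecreasing with values in $[0,1]$, the load is at most

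$$\sum_{j=1}^ky_j\Big(\frac uk+\delta\Big)\le C(u)+\frac uk+\eta u+k(1+\eta)\delta,$$

which is less than $\kappa$ for small $\delta$. □
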